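\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning DNFs from Partial Evidence\\ Using 1-Local Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 1-local membership query asks for the label of a training example after one of
its bits is flipped. \citet{bary} showed that such queries suffice for learning a
DNF formula if each term has a non-negligible probability of an \emph{evident}
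example. In such an example, flipping any one of the term's literals changes the
label, so a single example exposes the entire term.

We show that a small constant chance of exposing each literal is enough. Suppose
that each term has a non-negligible sub-population of examples in which each of
its literals is exposed with probability at least $\mu$, whichever of the
preceding literals are exposed. We learn the formula with 1-local queries in time
$(n/\epsilon)^{O(\frac1\mu\log\frac2\mu)}$, which is polynomial for every
constant $\mu>0$. The earlier theorem is the case $\mu=1$. The terms may have any
width, the exposures may be dependent and have unknown probabilities, and the
rest of the distribution is arbitrary. Our full assumption is weaker still, and
can hold when no evident example exists. The algorithm also tolerates random
noise in the answers. Under the full assumption, the exponent is optimal up to
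its logarithmic factor, unless $k$-juntas can be learned from uniform examples in
time $n^{o(k)}$.
\end{abstract}

\section{Introduction}

\emph{How much must a single example reveal?} Consider a student who is shown a
patient's file together with a diagnosis, and who asks of each finding whether
the diagnosis would stand without it. In a textbook case there is one reason for
the diagnosis, and the answers spell this reason out. In a real case, removing an
important finding often changes nothing, since some other reason takes over. The
student then collects fragments of many different rules, and is not told which
fragments belong together.

The student's questions are the \emph{local membership queries} of \citet{afk},
at distance one. The textbook cases are the \emph{evident examples} of
\citet{bary}, who proved that a DNF formula can be learned with 1-local queries
when each of its terms has evident examples with non-negligible probability. Her
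algorithm reads a whole term off one example and its neighbors. For this it needs
every literal of the term to be \emph{exposed}, in the sense that flipping it
makes the example negative. If the flip satisfies another term, the literal is
\emph{masked}, and it is missing from the term that the algorithm builds. When
each literal is masked independently with probability $1\%$, for instance,
evident examples are exponentially rare in the width of the term.

In this work we learn in polynomial time even if each literal is masked with
probability $99\%$. For each term we assume only that some sub-population of
examples, of inverse polynomial mass, exposes each literal with probability at
least $\mu$, and that this remains true conditionally on the status of the
preceding literals, with $O(\log n)$ exceptions on average. The learner is not
told which examples belong to the sub-population. It is easy to learn in
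quasi-polynomial time in this setting: guess $O(\log n/\mu)$ examples from the
sub-population and unite their exposed literals. Theorem~\ref{thm:main} replaces
the exponent $O(\log n/\mu)$ by $O(\frac1\mu\log\frac2\mu)$. Its algorithm asks
the same non-adaptive queries as Bary's, and it too returns a DNF formula. It
remains polynomial if the answers are flipped at any constant rate below $1/2$.

The algorithm does not try to recover the terms exactly. For a term $T$, it looks
for a term that contains all the literals of $T$, and possibly many more, but is
still satisfied by an inverse polynomial fraction of the examples that satisfy
$T$. It builds this term in a single randomized pass over the literals. We show
that a pass which knows $T$ succeeds, and that its distribution is within
Kullback--Leibler divergence $O(\log n)$ of the actual pass.

We also give a lower bound. Theorem~\ref{thm:lower} shows that for $\mu=1/k$ the
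problem is as hard as learning $(k-2)$-juntas from uniform examples. Under the
usual conjectures on juntas, constant $\mu$ is therefore exactly the range in
which polynomial time is possible, and the exponent must be $\Omega(1/\mu)$.

\section{Previous Work}

\subsection{Local Membership Queries}

\citet{afk} introduced local queries as a restriction of the membership queries
of \citet{valiant}. With $O(\log n)$-local queries they learn sparse polynomials
under locally smooth distributions, and DNF formulas under the uniform
distribution in time $n^{O(\log\log n)}$. They also consider persistent noise.

The theorem on evident examples is due to \citet{bary}. It also appears in
\citet{bds}, where the probability of an evident example is measured
conditionally on the term. To our knowledge, these are the weakest assumptions of
this kind under which DNFs were known to be learnable with 1-local queries. Both
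works show that without queries the problem is as hard as learning decision
trees, which \citet{vardi} has since proved hard under subexponential hardness of
learning with errors. This hardness carries over to our more general problem.
\citet{bds} further show that with no assumption at all, even $n^{0.99}$-local
queries do not help in learning DNFs.

\subsection{Population Recovery}

\citet{drwy} learn DNFs from random restrictions of the formula, by a reduction
to recovering a distribution on strings from samples with erased coordinates. If
each coordinate survives independently with probability $\mu$, the algorithm of
\citet{ms} solves this problem in polynomial time, with exponent
$O(\frac1\mu\log\frac2\mu)$. The optimal exponent is $\Theta(1/\mu)$
\citep{dos,psw}. \citet{dst} handle bit flips when the support is small.

These algorithms invert a known memoryless channel through which \emph{every}
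sample passes. Masking is not such a channel. It is caused by the other terms of
the unknown formula, its probabilities are unknown and dependent, and we assume
nothing about it outside a small sub-population.

\subsection{Other Related Work}

Assumptions on only a small fraction of the data are the subject of
list-decodable learning \citep{csv}. Our conditional assumption is a one-sided
form of the semi-random sources of \citet{sv}.

Several of our tools are borrowed. Creating candidate terms and then testing them
on a second sample is the plan of \citet{bary}. Extending a candidate one
coordinate at a time is as in \citet{drwy}. The potential argument in
Claim~\ref{cl:budget} was suggested by the entropy bound for fractional covers
\citep{gm}. Our forecaster uses exponential weights and their standard regret
bound \citep{lw,cbl}. Removing classification noise from an expectation is as in
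\citet{kearns}.

\section{Setting}

\subsection{The PAC Model}

There are an unknown distribution $\cD$ on $\{-1,1\}^n$ and an unknown target
$h^\star:\{-1,1\}^n\to\{0,1\}$. The learner draws independent examples from
$\cD$. With probability at least $3/4$, it should return a hypothesis $h$ whose
loss $L_{\cD,h^\star}(h)=\prob_{\x\sim\cD}[h(\x)\ne h^\star(\x)]$ is less than a
given $\epsilon\in(0,1)$.

\subsection{The Local Membership Queries Model}

Let $\x^{\oplus j}$ denote $\x$ with coordinate $j$ flipped. For each training
example $\x$, the learner receives one answer for the label of $\x$, and may ask
for one answer for the label of each $\x^{\oplus j}$. At \emph{noise rate}
$\eta\in[0,1/2)$, each of these answers is wrong independently with probability
$\eta$. A question about the same training example cannot be asked again for a
fresh answer. We assume that $\eta$ is known, and write $\gamma=1-2\eta$. The
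case $\eta=0$ is the usual model of 1-local queries.

\begin{remark}
One may instead fix a single noisy label for every point of the cube. The two
noise models coincide as long as no two training examples are within distance
two. For $m$ examples, this fails with probability at most
$m^2n^2\max_\x\cD(\x)$. Hence Theorem~\ref{thm:main} holds for fixed noisy labels
as well, with success probability $3/4$, when $\max_\x\cD(\x)\le1/(20m^2n^2)$.
\end{remark}

\section{Learning DNFs with Partial Evidence Using 1-local MQ}

\subsection{Definitions and Notations}

List the literals $x_1,\overline{x_1},\ldots,x_n,\overline{x_n}$ as
$\ell_1,\ldots,\ell_{2n}$, and let $j(t)$ be the index of the variable in
$\ell_t$. We identify a term with the set of indices of its literals. Thus, if
$C\supseteq T$ then $C$ implies $T$.

\begin{definition}[Exposed literal]
The literal $\ell_t$ is \textbf{exposed} at $\x$ if $\x$ satisfies $\ell_t$ and
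$h^\star(\x^{\oplus j(t)})=0$. Let $Y_t(\x)$ be the indicator of this event, and
let $Y=(Y_1,\ldots,Y_{2n})$.
\end{definition}

\begin{definition}[Partial evidence]\label{def:partial}
Let $\alpha,\mu\in(0,1]$ and $\Delta\ge0$. A term $T$ that implies $h^\star$ is
\textbf{$(\alpha,\mu,\Delta)$-evident} if there is a distribution $\cQ$,
supported on examples that satisfy $T$, such that $\cD(\x)\ge\alpha\cQ(\x)$ for
all $\x$ and
\begin{itemize}
\item[(E1)] $\prob_\cQ[Y_t=1]\ge\mu$ for every $t\in T$;
\item[(E2)] $\E_\cQ\,|\{t\in T:\pi_t<\mu\}|\le\Delta$, where
$\pi_t=\prob_\cQ[Y_t=1\mid Y_1,\ldots,Y_{t-1}]$.
\end{itemize}
\end{definition}

If $\x$ satisfies both $T$ and a literal $\ell_t$ with $t\notin T$, then
$\x^{\oplus j(t)}$ still satisfies $T$. Therefore
\begin{equation}\label{eq:outside}
Y_t(\x)=0\qquad\text{for every $t\notin T$ and every $\x$ in the support of $\cQ$.}
\end{equation}
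We think of $\mu$ as a constant, of $\alpha$ as inverse polynomial, and of
$\Delta$ as $O(\log n)$. Here are four cases that the definition covers.
\begin{enumerate}
\item \emph{Evident examples.} An evident example for $T$, in the sense of
\citet{bary}, satisfies $T$ and exposes all its literals. If such examples have
mass at least $\alpha$, then conditioning $\cD$ on them shows that $T$ is
$(\alpha,1,0)$-evident.

\item \emph{A constant chance for each literal.} If $\pi_t\ge\mu$ always holds
for $t\in T$, then (E1) and (E2) hold with $\Delta=0$. This includes independent
exposures with arbitrary probabilities in $[\mu,1]$, and all mixtures of such
laws. Evident examples may then have mass as small as $\alpha\mu^{|T|}$.

\item \emph{No evident examples.} Suppose the exposed literals form a uniformly
random subset of $T$ of size exactly $2\mu|T|<|T|$. This law is obtained from
independent exposures of probability $2\mu$ by conditioning on an event of
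probability at least $1/(n+1)$. The chain rule for divergence and Pinsker's
inequality give $2\sum_{t\in T}\E(\pi_t-2\mu)^2\le\ln(n+1)$. So we can take
$\Delta=\ln(n+1)/(2\mu^2)$.

\item \emph{Few masked literals, with any dependence.} The expected number of
masked literals of $T$ is $\E\sum_{t\in T}(1-\pi_t)$. For $\mu\le1/2$, (E2) holds
with $\Delta$ equal to twice this number. In particular, (E1) alone suffices for
terms of width $O(\log n)$.
\end{enumerate}
Any law of masking can arise from a DNF. Start from a formula with evident
examples, add the terms $u_j\wedge x_j\wedge\overline{x'_j}$ and
$u_j\wedge\overline{x_j}\wedge x'_j$ on new variables $\x',\mathbf u$, and draw
examples with $\x'=\x$. The labels do not change, and a literal of $x_j$ is
masked whenever $u_j=1$. The law of $\mathbf u$ given $\x$ can be chosen freely.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:main}
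Let $T_1,\ldots,T_d$ be $(\alpha,\mu,\Delta)$-evident terms for $(\cD,h^\star)$,
and let $\zeta$ be the probability of a positive example that satisfies none of
them. Given $d,\alpha,\mu,\Delta,\epsilon$ and 1-local queries of noise rate
$\eta$, Algorithm~\ref{alg:dnf} runs in time
\[
\left(\frac{2nd\,e^{\Delta}}{\alpha\epsilon}\right)^{O\left(\frac1\mu\log\frac{2}{\mu(1-2\eta)}\right)}
\]
and with probability at least $4/5$ returns a DNF formula $H$ with
$L_{\cD,h^\star}(H)<\epsilon+\zeta$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix constants $\mu>0$, $\eta<1/2$ and $c>0$. DNF formulas with at most $n^c$
terms are learnable in time $\mathrm{poly}(n,1/\epsilon)$ with 1-local queries of
noise rate $\eta$, with respect to all distributions under which every term is
$(n^{-c},\mu,c\log n)$-evident.
\end{corollary}

Both learnability theorems of \citet{bary}, and that of \citet{bds}, follow from
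Theorem~\ref{thm:main} with $\mu=1$ and $\Delta=\eta=0$. In the versions that
allow rare terms, those of probability below $\epsilon/d$ are counted in $\zeta$.
We have not optimized the absolute constant in the exponent, and in this special
case the earlier algorithms are faster.

Throughout the proof we use the parameters
\[
B=\frac4{\mu\gamma},\quad
\Lambda=\frac1\mu\Big(\Delta+\ln\frac{9n^2d}{\alpha\epsilon}\Big),\quad
N=\Big\lceil\frac{8n^2}{\alpha}\Big\rceil,\quad
\theta=\frac{\epsilon}{8d},\quad
\tau=\frac1{18n},\quad
\beta=B^{-740\Lambda}.
\]
Note that $\ln B>1$ and $\ln(1/\alpha)\le\mu\Lambda$, and that each of
$1,\Delta,\ln N,\ln(1/\theta)$ is at most $\Lambda$. The claimed running time is
$B^{O(\Lambda)}$.

The learner observes $Y(\x)$ as follows. If $\x$ satisfies $\ell_t$, let
$\tilde Y_t$ be one minus the answer for $\x^{\oplus j(t)}$. Otherwise the
learner tosses its own coin, and sets $\tilde Y_t=1$ with probability $\eta$.
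Each answer is used once, so $\tilde Y$ is $Y(\x)$ with i.i.d.\ flips that are
independent of $\x$. Put $\hat Y_t=(\tilde Y_t-\eta)/\gamma$. Given $\x$, the
$\hat Y_t$ are independent, have means $Y_t(\x)$, and satisfy
$|\hat Y_t|\le1/\gamma$.

\paragraph{Plan of the proof.}
We pass over the literals while maintaining a reweighting of $\cD$, which should
move toward $\cQ$. It can make only $\ln(1/\alpha)$ progress in total. If a
literal is rarely exposed under the current weights, we guess whether it is in
$T$, and the progress pays for the guess. For frequently exposed literals this is
too expensive, so by default we put them in our term. When such a literal is not
in $T$, the default loses some examples that we wanted to cover. Two moves limit
the loss. A \emph{branch} omits the literal, and from then on aims to cover only
the examples that violate it. A \emph{cut} gives weight zero to the examples that
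expose the literal. Cuts make progress, but they must be made only outside $T$.
They are placed with the help of a forecaster, which predicts membership in $T$
from the exposures of one random example.

\subsubsection*{Estimating weighted frequencies}

A \emph{weight for round $t$} is a product $w(y)=\prod_{s<t}f_s(y_s)$ in which
each factor is one of
\[
1,\qquad 1-y_s,\qquad \rho+(1-\rho)y_s,\qquad 1-\gamma^2\rho\,y_s .
\]
Here $\rho\in(0,1/3]$ is a multiple of $\tau$ that may depend on $s$. Define
\[
Z(w)=\E_\cD[w(Y)],\qquad
p(w,t)=\frac{\E_\cD[w(Y)Y_t]}{Z(w)},\qquad
\sigma(w)=\prod_{s<t}\Big(1+\frac{(f_s(1)-f_s(0))^2}{\gamma^2}\Big).
\]
Call $w$ \emph{tame} if $Z(w)\ge e^{-3\Lambda}$ and $\sigma(w)\le B^{31\Lambda}$.

\begin{claim}\label{cl:estimate}
From a sample $S_1$ of size $B^{O(\Lambda)}$ one can compute, for any $(w,t)$ and
in time $B^{O(\Lambda)}$, a positive multiple $\rho(w,t)$ of $\tau$. With
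probability at least $19/20$ over $S_1$ and its observations, for all $t$ and all
tame weights $w$ for round $t$,
\begin{equation}\label{eq:estimate}
\frac{2p(w,t)}\mu\le\rho(w,t)\le\frac{2p(w,t)}\mu+3\tau .
\end{equation}
\end{claim}

\begin{proof}
The factors are affine, and the $\hat Y_s$ are independent given $\x$. So
$w(\hat Y)$ and $w(\hat Y)\hat Y_t$ have means $Z(w)$ and $Z(w)p(w,t)$. Since
$f_s(Y_s)\in[0,1]$, we have
$\E[f_s(\hat Y_s)^2\mid\x]\le1+(f_s(1)-f_s(0))^2/\gamma^2$. Hence both second
moments are at most $\sigma(w)/\gamma^2$.

There are at most $2n(12n+2)^{2n}$ pairs $(w,t)$. Estimate each mean by the
median of $O(n\log(2n))$ averages of $B^{O(\Lambda)}$ examples each. By the
inequalities of Chebyshev and Hoeffding and a union bound, with probability
$19/20$ all the estimates for tame weights have error at most
$\mu\tau e^{-3\Lambda}/8$. Let $\hat p$ be the ratio of the two estimates,
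clipped to $[0,1]$, and let $\hat p=0$ if the denominator is not positive. On the
above event, $|\hat p-p(w,t)|\le\mu\tau/2$ for tame $w$. Take $\rho(w,t)$ to be
the least multiple of $\tau$ that is greater than $2\hat p/\mu+\tau$.
\end{proof}

We say that $S_1$ is \emph{accurate} if the event of Claim~\ref{cl:estimate}
holds.

\subsubsection*{Forecasting membership in a term}

The next procedure makes a forecast for each of $N$ examples. Each example treats
the earlier examples as experts, scores them against its own observations, and
passes a corrected forecast on to the later examples.

\begin{algo}[Forecast]\label{alg:forecast}
The input is the observations $\hat Y_{a,t}$ of examples $a=1,\ldots,N$, and
rates $\lambda_1,\ldots,\lambda_{2n}\in[0,1]$. For $t=1,\ldots,2n$, set
$\psi_{0,t}=0$ and do the following for $a=1,\ldots,N$.
\begin{enumerate}
\item Let $u_{a,t}$ be the weighted average of $\psi_{b,t}$ over $0\le b<a$, with
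weights proportional to
$\exp\big(B^{-2}\sum_{s<t}\lambda_s\,g_{a,s}\,\psi_{b,s}\big)$.
\item Let the forecast $r_{a,t}$ be the point of $[0,1]$ nearest to $u_{a,t}$.
\item Set
\[
g_{a,t}=\begin{cases}
1&\text{if }u_{a,t}<0,\\
2\hat Y_{a,t}/\mu-1&\text{if }0\le u_{a,t}\le1,\\
-1&\text{if }u_{a,t}>1,
\end{cases}
\qquad\qquad \psi_{a,t}=r_{a,t}+g_{a,t}.
\]
\end{enumerate}
\end{algo}

The forecasts of round $t$ use only $\lambda_1,\ldots,\lambda_{t-1}$, so the
rates can be supplied online. We always have
$|g_{a,t}|,|\psi_{a,t}|\le B$.\footnote{We describe the algorithms with exact
real numbers. Computing $u_{a,t}$ only to within $1/(nB)$ adds at most $2$ to the
right side of \eqref{eq:regret}, which the slack in Claim~\ref{cl:forecast}
absorbs. Tossing each coin with $B^{O(\Lambda)}$ bits of precision has a
negligible effect on the output distribution.}

\begin{claim}\label{cl:forecast}
Let $T$ and $\cQ$ be as in Definition~\ref{def:partial}, and let
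$v_t=\ind[t\in T]$. Fix the rates, and fix a set $A\subseteq[N]$ of size
$k\ge n^2$. Suppose the $N$ examples are independent, and those in $A$ have law
$\cQ$. Then
\[
\mathcal E:=\frac1k\sum_{a\in A}\sum_t\lambda_t\,\E|r_{a,t}-v_t|
\;\le\;3B^2\Big(\ln N+\sum_t\lambda_t^2\Big)+3\Delta .
\]
\end{claim}

\begin{proof}
Write $e_{a,t}=r_{a,t}-v_t$. We combine three inequalities.

\emph{Regret.} Fix $a$. The sum of its unnormalized weights starts at $a\le N$.
In round $t$ each exponent changes by at most $\lambda_t$. By Hoeffding's lemma,
the logarithm of the sum grows by at most
$B^{-2}\lambda_tg_{a,t}u_{a,t}+\lambda_t^2/2$. The final sum is at least each of
its summands, so for every $0\le b<a$,
\begin{equation}\label{eq:regret}
\sum_t\lambda_tg_{a,t}(\psi_{b,t}-u_{a,t})\le
B^2\Big(\ln N+\frac12\sum_t\lambda_t^2\Big).
\end{equation}

\emph{The corrections point toward the truth.} For $a\in A$ we claim that
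\begin{equation}\label{eq:drift}
\E[g_{a,t}(v_t-u_{a,t})]\ge\E|e_{a,t}|-2v_t\,\prob_\cQ[\pi_t<\mu].
\end{equation}
Condition on the observations of the examples $b<a$, and on the values $Y_s$ and
$\hat Y_s$ of example $a$ for $s<t$. This determines $u_{a,t}$. The flips are
independent of the example, so the conditional mean of $\hat Y_{a,t}$ is $\pi_t$.
If $u_{a,t}\notin[0,1]$, then $g_{a,t}(v_t-u_{a,t})=|v_t-u_{a,t}|\ge|e_{a,t}|$.
Otherwise $u_{a,t}=r_{a,t}$, and the conditional mean of $g_{a,t}$ is
$2\pi_t/\mu-1$. This equals $-1$ when $v_t=0$, by \eqref{eq:outside}, and is at
least $1$ when $v_t=1$ and $\pi_t\ge\mu$. In both cases the conditional mean of
$g_{a,t}(v_t-u_{a,t})$ is at least $|e_{a,t}|$. In the remaining case it is at
least $-|e_{a,t}|\ge|e_{a,t}|-2$. This proves \eqref{eq:drift}.

\emph{A good mixture of experts.} Let $a_1<\cdots<a_k$ be the elements of $A$,
and let $\delta=1/(2B\sqrt k)$. Define $m_{1,t}=\psi_{0,t}=0$ and
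$m_{i+1,t}=(1-\delta)m_{i,t}+\delta\psi_{a_i,t}$. Fix $t$, and abbreviate
$\xi_i=m_{i,t}-v_t$, $g_i=g_{a_i,t}$ and $e_i=e_{a_i,t}$. Then
$\xi_{i+1}-\xi_i=\delta(g_i+e_i-\xi_i)$, and this step has absolute value at most
$2\delta B$. Expanding $\xi_{i+1}^2$ and summing over $i$ gives
\[
0\le\xi_{k+1}^2\le1+2\delta\sum_i\xi_i(g_i+e_i-\xi_i)+4k\delta^2B^2 .
\]
Since $\xi_i^2-\xi_ie_i\ge-e_i^2/4\ge-|e_i|/4$, we obtain
\begin{equation}\label{eq:mixture}
\sum_ig_{a_i,t}(m_{i,t}-v_t)\ge-\frac14\sum_i|e_{a_i,t}|-2B\sqrt k .
\end{equation}

Now $m_{i,t}$ is a convex combination of the $\psi_{b,t}$ with $b<a_i$, and its
coefficients do not depend on $t$. So \eqref{eq:regret} holds for $a=a_i$ with
$m_{i,t}$ in place of $\psi_{b,t}$. Average this over $i$, take expectations, and
write $m_{i,t}-u_{a_i,t}=(m_{i,t}-v_t)+(v_t-u_{a_i,t})$. By \eqref{eq:drift},
\eqref{eq:mixture} and (E2),
\[
B^2\Big(\ln N+\frac12\sum_t\lambda_t^2\Big)\ge
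\frac34\,\mathcal E-2\Delta-\frac{4nB}{\sqrt k}.
\]
The claim follows because $4nB/\sqrt k\le4B\le\frac12B^2\ln N$.
\end{proof}

\subsubsection*{Creating a term}

\begin{algo}[Create a term]\label{alg:term}
The input is the estimates $\rho(\cdot,\cdot)$ from $S_1$, and a multiset $S_2$
of unlabeled examples. Draw $N$ fresh examples, query their neighbors, and choose
a \emph{guide} $a\in[N]$ uniformly at random. Start with $C=\emptyset$, $w=1$ and
$V=S_2$. To \emph{insert} $t$ means to add $t$ to $C$, and to delete from $V$ the
examples that violate $\ell_t$.

For $t=1,\ldots,2n$, let $\rho_t=\rho(w,t)$ and act as follows.
\begin{itemize}
\item \textbf{Light round} ($\rho_t\le1/3$). Set $\lambda_t=0$.
 \begin{enumerate}
 \item With probability $\gamma^2\rho_t^2$, \emph{accept}: insert $t$, and
 multiply $w$ by $\rho_t+(1-\rho_t)y_t$.
 \item Otherwise, \emph{reject}: multiply $w$ by $1-\gamma^2\rho_ty_t$.
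 \end{enumerate}
\item \textbf{Heavy round} ($\rho_t>1/3$). Let $z_t$ be the fraction of $V$ that
violates $\ell_t$ (zero if $V$ is empty), and set $\lambda_t=\sqrt{z_t}$.
 \begin{enumerate}
 \item If $z_t\le B^{-12}$, let $r$ be the forecast $r_{a,t}$ of
 Algorithm~\ref{alg:forecast} on the fresh examples. Otherwise let $r=1$.
 \item Toss two independent coins. The \emph{cut coin} succeeds with probability
 $c_t=\frac14\big(z_t+(1-r)z_t^{2/3}\big)$. The \emph{branch coin} succeeds with
 probability $z_t/2$.
 \item If either coin succeeds, \emph{cut}: multiply $w$ by $1-y_t$.
 \item If the branch coin succeeds, \emph{branch}: keep in $V$ only the examples
 that violate $\ell_t$. Otherwise insert $t$.
 \end{enumerate}
\end{itemize}
Return $C$.
\end{algo}

At all times, every example in $V$ satisfies $C$. The following claim is the main
step of the proof.

\begin{claim}\label{cl:term}
Suppose that $S_1$ is accurate and that $T$ is $(\alpha,\mu,\Delta)$-evident. Let
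$G\subseteq S_2$ consist of at least $\theta|S_2|$ examples, all of which satisfy
$T$. Then the output of Algorithm~\ref{alg:term} satisfies $\E[\Gamma]\ge\beta$,
where
\[
\Gamma=\ind[C\supseteq T]\cdot\frac{|\{\x\in G:\x\text{ satisfies }C\}|}{|G|}.
\]
\end{claim}

Fix $S_1,S_2,T,\cQ$ and $G$. Write $\cD=\alpha\cQ+(1-\alpha)\cQ'$, and let $A$ be
the set of fresh examples that come from the component $\cQ$. By Chebyshev's
inequality, $|A|\ge n^2$ with probability at least $1/2$. Condition on such a set
$A$, and let $P$ be the resulting joint law of the fresh examples, their
observations, the guide and the coins.

We compare $P$ with the law $P^*$ of an \emph{informed run}, which is used only
in the analysis. Its fresh examples and observations have the same law, and it
updates $C$, $w$ and $V$ by the same rules. It differs in its random choices:
\begin{itemize}
\item The guide is uniform in $A$.
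\item A light round accepts if and only if $t\in T$.
\item The cut coin succeeds with probability
$c_t^*=\frac14z_t^{2/3}\,\ind[t\notin T]$.
\item The branch coin succeeds if and only if $z_t^*>\frac12z_t^{2/3}$, where
$z_t^*$ is the fraction of $G\cap V$ that violates $\ell_t$.
\end{itemize}
For $t\in T$ we have $z_t^*=0$. Hence the informed run rejects, cuts and branches
only outside $T$, and it ends with $C\supseteq T$. The set $G\cap V$ never
becomes empty, since $z_t^*>0$ at a branch and $z_t^*\le1/2$ at an insertion.
Finally, the informed coins do not look at the forecasts. So \emph{under $P^*$
the rates are independent of the fresh examples, their observations and the
guide}. We write $\E^*$ for expectation under $P^*$.

\begin{claim}\label{cl:budget}
In every informed run there are at most $12\Lambda$ cuts, and
\[
\sum_{t\text{ accepted}}\ln\frac1{\rho_t}\le2\Lambda,\qquad
\sum_{t\text{ rejected}}\gamma^2\rho_t^2\le3\Lambda .
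\]
In particular, there are at most $2\Lambda$ acceptances.
\end{claim}

\begin{proof}
We show by induction that after each round these bounds hold and $w$ is tame. The
initial weight is tame. Consider the potential
\[
\Phi(w)=\ln Z(w)-\E_\cQ\ln w(Y).
\]
By \eqref{eq:outside}, the factors of rejections and cuts equal $1$ on the
support of $\cQ$. So on this support
$w(Y)\ge\prod_{t\text{ accepted}}\rho_t>0$. Initially $\Phi=0$. Since
$Z(w)\ge\alpha\E_\cQ w(Y)$, Jensen's inequality gives
$\Phi\ge\ln\alpha\ge-\mu\Lambda$ at all times.

Suppose $w$ is tame at the start of round $t$, so that \eqref{eq:estimate} holds
for $p=p(w,t)$. Multiplying $w$ by $f(y_t)$ multiplies $Z(w)$ by
$(1-p)f(0)+pf(1)$. There are three cases.
\begin{itemize}
\item An acceptance changes $\Phi$ by
\[
\ln\Big(1-p+\frac p{\rho_t}\Big)-\prob_\cQ[Y_t=1]\ln\frac1{\rho_t}
\le\frac\mu2-\mu\ln\frac1{\rho_t}\le-\frac\mu2\ln\frac1{\rho_t}.
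\]
Here we used (E1) and $\ln(1/\rho_t)>1$.
\item A rejection decreases $\Phi$ by at least $\gamma^2\rho_tp$. This is
nonnegative, and is at least
$\frac\mu2\gamma^2\rho_t(\rho_t-3\tau)\ge\frac\mu2(\gamma^2\rho_t^2-\tau)$.
\item A cut decreases $\Phi$ by at least $p\ge\frac\mu2(\frac13-3\tau)\ge\mu/12$.
\end{itemize}
Thus $\Phi$ never increases, and its total decrease is at most $\mu\Lambda$. As
$2n\tau\le\Lambda$, the three bounds hold after round $t$. They imply
\[
Z(w)\ge\alpha e^{-2\Lambda}\ge e^{-3\Lambda},\qquad
\ln\sigma(w)\le14\Lambda\ln\frac2{\gamma^2}+3\Lambda\le31\Lambda\ln B .
\]
So $w$ is still tame.
\end{proof}

Let $V_{\rm end}$ be the final value of $V$, let $K$ be the number of branches,
and put
\[
R=\sum_{t\text{ heavy},\ t\notin T}z_t^{2/3},\quad
X=\sum_{t\text{ branch}}\ln\frac1{z_t},\quad
W=\sum_{t\text{ heavy, no branch}}z_t,\quad
J=\ln\frac{|G|}{|G\cap V_{\rm end}|}.
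\]

\begin{claim}\label{cl:pool}
In the informed run $K\le12\Lambda$, $\E^*R\le48\Lambda$,
$\E^*[X/3+W]\le61\Lambda$ and $\E^*J\le182\Lambda$.
\end{claim}

\begin{proof}
Every branch comes with a cut, and the expected number of successful cut coins is
$\E^*R/4$. So the first two bounds follow from Claim~\ref{cl:budget}.

A branch contributes $\ln(1/z_t^*)\le\frac23\ln(1/z_t)+\ln2$ to $J$. A heavy
round with $t\notin T$ and no branch contributes
$-\ln(1-z_t^*)\le2z_t^*\le z_t^{2/3}$. The other rounds contribute nothing. Hence
\begin{equation}\label{eq:J}
J\le\tfrac23X+K+R .
\end{equation}
On the other hand, a branch multiplies $|V|$ by $z_t$, and any other heavy round
multiplies it by $1-z_t\le e^{-z_t}$. Since
$|V_{\rm end}|\ge|G\cap V_{\rm end}|$ and $|G|\ge\theta|S_2|$,
\[
X+W\le\ln\frac{|S_2|}{|V_{\rm end}|}\le\ln\frac1\theta+J\le\Lambda+\tfrac23X+K+R .
\]
Thus $X/3+W\le\Lambda+K+R$, which gives the third bound. The fourth now follows
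from \eqref{eq:J}.
\end{proof}

\begin{claim}\label{cl:kl}
$\KL(P^*\,\|\,P)\le556\Lambda\ln B$.
\end{claim}

\begin{proof}
By the chain rule, we add up the divergences of the individual choices given the
past, in expectation under $P^*$. We repeatedly use $-\ln(1-c)\le2c$ for
$0\le c\le1/2$.

The fresh examples contribute nothing, and the guide contributes at most
$\ln N\le\Lambda$. An acceptance contributes $2\ln(1/\rho_t)+2\ln(1/\gamma)$, and
a rejection at most $2\gamma^2\rho_t^2$. By Claim~\ref{cl:budget}, the light
rounds contribute at most $14\Lambda\ln B$ in total.

A branch coin contributes $\ln(2/z_t)$ if it succeeds, and at most $z_t$
otherwise. By Claim~\ref{cl:pool}, these coins contribute at most
$\E^*[X+K+W]\le195\Lambda$.

It remains to treat the cut coins. Write $z=z_t$ and $e_t=|r_{a,t}-v_t|$. We show
that the cut coin of a heavy round has divergence at most
\begin{equation}\label{eq:cut}
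z+B^{-2}\lambda_te_t+\ind[t\notin T]\,z^{2/3}\ln B .
\end{equation}
If $z=0$, then $c_t=c_t^*=0$. Assume $z>0$, so that $0<c_t\le1/2$.

If $t\in T$, the divergence is $-\ln(1-c_t)\le\frac12(z+(1-r)z^{2/3})$. The
quantity $(1-r)z^{2/3}$ is zero when $z>B^{-12}$. Otherwise it equals
$e_tz^{2/3}\le B^{-2}\lambda_te_t$.

If $t\notin T$, then $c_t/c_t^*\ge(1-r)+rz^{1/3}\ge z^{r/3}$ by the weighted
AM--GM inequality. Also $c_t-c_t^*\le z/4$. So the divergence is
\[
c_t^*\ln\frac{c_t^*}{c_t}+(1-c_t^*)\ln\frac{1-c_t^*}{1-c_t}
\le rz^{2/3}\cdot\frac1{12}\ln\frac1z+\frac z2 .
\]
When $z>B^{-12}$ we have $\frac1{12}\ln\frac1z\le\ln B$. Otherwise $r=e_t$, and
\[
\frac1{12}\ln\frac1z=\ln B+\frac12\ln\big(B^{-2}z^{-1/6}\big)
\le\ln B+B^{-2}z^{-1/6}.
\]
This proves \eqref{eq:cut} in all cases.

By Claim~\ref{cl:pool},
$\E^*\sum_t\lambda_t^2=\E^*\sum_{t\text{ heavy}}z_t\le\E^*[W+K]\le73\Lambda$.
Under $P^*$, conditioning on the rates does not change the law of the fresh
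examples, their observations or the guide. We may therefore apply
Claim~\ref{cl:forecast} conditionally on the rates, and get
\[
B^{-2}\,\E^*\sum_t\lambda_te_t\le3(\Lambda+73\Lambda)+3\Delta\le225\Lambda .
\]
Summing \eqref{eq:cut}, the cut coins contribute at most
$73\Lambda+225\Lambda+48\Lambda\ln B$. Since $\ln B>1$, the total divergence is
at most $(1+14+195+346)\Lambda\ln B$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:term}]
In the informed run $C\supseteq T$, and all of $G\cap V_{\rm end}$ satisfies $C$.
So $\Gamma\ge e^{-J}$ there. By Jensen's inequality and Claims~\ref{cl:pool}
and~\ref{cl:kl},
\[
\E_P[\Gamma]\ge\E^*\Big[\Gamma\cdot\frac{P}{P^*}\Big]
\ge\exp\big(-\E^*J-\KL(P^*\,\|\,P)\big)\ge B^{-738\Lambda}.
\]
This holds for every $A$ with $|A|\ge n^2$. Hence
$\E[\Gamma]\ge\frac12B^{-738\Lambda}\ge\beta$.
\end{proof}

\subsubsection*{Creating the formula}

\begin{algo}[Create a DNF formula]\label{alg:dnf}
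Let $M=\lceil\beta^{-1}\ln(160/\epsilon)\rceil$.
\begin{enumerate}
\item Draw $S_1$ as in Claim~\ref{cl:estimate}, and draw a sample $S_2$ of size
$O(nM/\epsilon^2)$.
\item Run Algorithm~\ref{alg:term} independently $M$ times, obtaining terms
$C_1,\ldots,C_M$.
\item Draw a sample $S_3$ of $O(M^2\log M/(\epsilon\gamma)^2)$ examples $\x$ with
their observed labels $y$. Discard each $C_i$ for which the average of
$C_i(\x)(1-\eta-y)/\gamma$ over $S_3$ exceeds $\epsilon/(8M)$.
\item Return the disjunction $H$ of the remaining terms.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the queries are 1-local, and the running time is $B^{O(\Lambda)}$. Let
$F=T_1\vee\cdots\vee T_d$. We use four events, each of which fails with
probability at most $1/20$. The first is that $S_1$ is accurate.

Fix an accurate $S_1$ and any $S_2$. For $\x\in S_2$, let $q(\x)$ be the
probability that one run of Algorithm~\ref{alg:term} returns a term that implies
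$h^\star$ and is satisfied by $\x$. Let $G_i$ consist of the examples in $S_2$
that satisfy $T_i$ and have $q(\x)<\beta$. If $|G_i|\ge\theta|S_2|$, then by
Claim~\ref{cl:term} the average of $q$ over $G_i$ is at least $\beta$, which is
impossible. So the sets $G_i$ together contain at most an $\epsilon/8$ fraction
of $S_2$.

Any other example of $S_2$ that satisfies $F$ is missed by all $M$ runs with
probability at most $e^{-\beta M}\le\epsilon/160$. By Markov's inequality, with
probability $19/20$ such missed examples form at most an $\epsilon/8$ fraction of
$S_2$. This is the second event.

The variable averaged in step 3 is bounded by $1/\gamma$ in absolute value, and
its mean is $\prob_\cD[C_i=1,h^\star=0]$. The third event is that all $M$
averages are within $\epsilon/(8M)$ of their means, and Hoeffding's inequality
bounds its failure probability. On this event no term that implies $h^\star$ is
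discarded, and
\[
\prob_\cD[H=1,h^\star=0]\le M\cdot\frac{\epsilon}{4M}=\frac\epsilon4 .
\]
On the first three events, at most an $\epsilon/4$ fraction of $S_2$ satisfies
$F$ but not $H$.

There are at most $(4^n+1)^M$ formulas $H'$ with at most $M$ terms, and $M$ does
not depend on $|S_2|$. The fourth event is that for all of them,
$\prob_\cD[F=1,H'=0]$ exceeds its empirical value on $S_2$ by at most
$\epsilon/4$. Hoeffding's inequality and a union bound give its failure
probability. On all four events $\prob_\cD[F=1,H=0]\le\epsilon/2$, and so
\[
L_{\cD,h^\star}(H)\le\frac\epsilon4+\frac\epsilon2+\zeta<\epsilon+\zeta .\qedhere
\]
\end{proof}

\subsection{A Lower Bound}

We now show that the dependence on $\mu$ cannot be improved by much. A $k$-junta
is a function of at most $k$ unknown variables. The known algorithms for learning
$k$-juntas from uniform examples take time $n^{\Omega(k)}$ \citep{mos,gvaliant},
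and it is commonly conjectured that polynomial time is impossible for any
$k=\omega(1)$.

\begin{theorem}\label{thm:lower}
Let $2\le k\le\log_2n$. Consider the pairs $(\cD,h^\star)$ on $3n$ variables in
which $h^\star$ is a DNF with at most $4n$ terms, each of them
$(\frac1{6n^2},\frac1k,k)$-evident. Suppose these pairs can be learned to loss
$\epsilon$ in time $\mathcal T$ with noiseless 1-local queries. Then
$(k-2)$-juntas on $n-2$ variables can be learned to loss $8\epsilon$ from uniform
examples, without queries, in time $\mathcal T\cdot\mathrm{poly}(n)$.
\end{theorem}

Under the conjecture, Corollary~\ref{cor:main} therefore fails for every
$\mu=o(1)$. If juntas require time $n^{\Omega(k)}$, the exponent in
Theorem~\ref{thm:main} must be $\Omega(1/\mu)$.

The reduction replicates the variables and labels all inconsistent points
positive, as in \citet{bds}. We add examples that supply partial evidence. Let
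$g$ be the unknown junta, and define
\[
f(\x)=g(x_1,\ldots,x_{n-2})\oplus\ind[x_{n-1}\ne x_n],\qquad
\varphi(\x)=(\x,\x,\x).
\]
Then $f$ is a $k$-junta, and uniform examples for $f$ are easily made from
uniform examples for $g$. Write $f$ as a disjunction of at most $2^k\le n$ prime
implicants, and let
\[
h^\star(\x,\x',\x'')=f(\x)\vee\bigvee_{j=1}^n
\Big((x_j\wedge\overline{x'_j})\vee(x'_j\wedge\overline{x''_j})
\vee(x''_j\wedge\overline{x_j})\Big).
\]
This DNF has at most $4n$ terms. It satisfies $h^\star\circ\varphi=f$, and it
equals $1$ outside the image of $\varphi$. To sample from $\cD$, take
$\varphi(\x)$ for a uniform $\x$, and with probability $1/2$ flip one uniformly
chosen coordinate.

\begin{claim}\label{cl:lower}
Every term of this formula is $(\frac1{6n^2},\frac1k,k)$-evident.
\end{claim}

\begin{proof}
Fix a term $T$ and a literal $\ell$ of $T$. Let $U_\ell$ be the set of $\x$ such
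that $f(\x)=0$ and $\ell$ is the only literal of $T$ violated by $\varphi(\x)$.
We claim that $U_\ell$ has density at least $2^{-k}$. If $T$ is a prime implicant
of $f$, then by primality some assignment to the relevant variables has these
properties. If $T$ is one of the added terms, then $U_\ell$ is defined by
$f(\x)=0$ and the value of one variable. At least one of $x_{n-1},x_n$ remains
free, so the density is $1/4\ge2^{-k}$.

Let $\cQ_\ell$ be the law of $\varphi(\x)$ with the variable of $\ell$ flipped,
for $\x$ uniform in $U_\ell$. Every such point satisfies $T$ and exposes $\ell$.
Its mass is at most $2^{k-n}$ under $\cQ_\ell$, and at least $2^{-n}/(6n)$ under
$\cD$. Hence $\cD\ge\cQ_\ell/(6n^2)$. The same inequality holds for the average
$\cQ$ of the $\cQ_\ell$ over the literals of $T$. Since $1\le|T|\le k$, (E1)
holds with $\mu=1/k$ and (E2) holds with $\Delta=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
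From each uniform example $(\x,f(\x))$ we produce a labeled example of $\cD$. A
1-local query to this example is within distance two of $\varphi(\x)$. Distinct
points in the image of $\varphi$ are at distance at least three. So the query is
either $\varphi(\x)$, whose label $f(\x)$ we know, or a point outside the image,
whose label is $1$. We can therefore simulate the learner.

By Claim~\ref{cl:lower}, with probability at least $3/4$ it returns a hypothesis
$h$ of loss less than $\epsilon$. Then $h\circ\varphi$ disagrees with $f$ on less
than a $2\epsilon$ fraction of the cube. Fixing $x_{n-1}=x_n=1$ gives a
hypothesis for $g$ of loss less than $8\epsilon$.
\end{proof}

\section{Conclusion and Future Work}

Learning a DNF with 1-local queries does not require any example to reveal a
whole term. A constant chance of exposing each literal, in the sense of
Definition~\ref{def:partial}, gives polynomial time. If juntas are hard to learn,
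a vanishing chance does not.

Several questions remain. Does (E1) alone give polynomial time for terms of
arbitrary width? Our proof uses (E2) only in Claim~\ref{cl:forecast}. Can the
factor $\log(2/\mu)$ be removed from the exponent? Finally, in the experiments of
\citet{bary}, annotators mark the words that support a label, and they may well
mark only some of them. Our polynomial has a large degree, and it would be useful
to find a practical algorithm for such incomplete explanations.

\end{document}
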